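\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ta}{\mathbf{a}}
\newcommand{\tc}{\mathbf{c}}
\newcommand{\cc}{\tilde{\mathbf{c}}}
\newcommand{\td}{\mathbf{d}}
\newcommand{\tu}{\mathbf{u}}
\newcommand{\tv}{\mathbf{v}}
\newcommand{\ttb}{\mathbf{t}}
\newcommand{\ux}{\underline{x}}
\newcommand{\uy}{\underline{y}}
\newcommand{\uz}{\underline{z}}
\newcommand{\ite}[3]{\mathtt{if}~#1~\mathtt{then}~#2~\mathtt{else}~#3}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]

\title{Acceleration of Local Ground Assignments, One Cell at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Acceleration replaces a loop by a formula for its transitive closure. Alberti, Ghilardi and Sharygina showed that, in Presburger arithmetic with free function symbols, an $\exists\forall$ guarded assignment suffices for every \emph{local ground assignment}. In such a loop the counters have a closed form, each array is written at one position from which the iteration number can be recovered, and only these positions and some fixed unwritten ones are read. We give a short proof of their theorem: the content of a cell after any number of iterations is found by replaying at most one iteration on the initial arrays. One chain of three equalities replaces the original induction on formul\ae{} and its case analysis. The proof also shows that the restriction on reading is needed only for the values written, and not for the guard.
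\end{abstract}

\section{Introduction}

The transitive closure of a relation is the union of all its powers. To define it in first order arithmetic, one usually looks for a single formula describing the $n$-th power, with $n$ as a variable that can then be quantified. When the relation is the body of a loop, the closure is called its \emph{acceleration}, and it lets a model checker cross arbitrarily many iterations in one symbolic step.

This paper is about loops over arrays, such as those of Figure~\ref{fig:loops}. Alberti, Ghilardi and Sharygina isolated the class of \emph{local ground assignments} and proved that their accelerations are $\Sigma^0_2$-assignments, that is, guarded assignments with existential parameters and a universally quantified guard \cite[Theorem~6.1]{AGS}; see also \cite{AGSconf}. Their proof \cite[Appendix~A]{AGS} exhibits a formula for the $n$-th power and verifies it by induction. The inductive step consists of three sub-claims, for the counters, the guard and the arrays. The last one compares two case-defined arrays and ends in four separate implications.

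We prove the same theorem by following one cell through the whole execution. Two observations make this short. First, the hypotheses attach to \emph{every} cell, written or not, a number that we call its \emph{owner}, and only the iteration with that number can change the cell. So the final content of the cell is obtained by evaluating the loop body once. There is no need to ask whether the owner really writes the cell, because the body makes that test itself. Second, after a harmless change to the body, this description is correct whether or not the guard holds. The guard is then handled by substitution and needs no argument of its own.

As a by-product, the guard may read any cells at all, including those written by earlier iterations, provided it still keeps the writes away from the fixed positions. Figure~\ref{fig:loops}(b) shows a loop of this kind, for which the formula of \cite{AGS} would be incorrect.

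\begin{figure}[t]
\centering
\begin{tabular}{l@{\qquad\qquad}l}
$\mathsf{while}~(c<N\wedge c\neq d)$ & $\mathsf{while}~(a[c]\leq a[c+1])$\\
$\quad\{\,a[c]=a[c]+a[d];~c=c+2;\,\}$ & $\quad\{\,a[c+1]=a[c+1]+1;~c=c+1;\,\}$\\[1ex]
\multicolumn{1}{c}{(a)} & \multicolumn{1}{c}{(b)}
\end{tabular}
\caption{(a) A local loop. (b) A loop whose update is local but whose guard is not.}
\label{fig:loops}
\end{figure}

\medskip\noindent
\emph{Related Work.}~
The theorem and the notions of iterator, selector and local ground assignment are from \cite{AGS}. A footnote to the proof there already explains the inverse of a selector as the candidate iteration for overwriting a cell. We turn that explanation into the whole argument.

That iterations working on disjoint data can be evaluated independently is an old principle of parallel compilation, going back to Bernstein \cite{Bernstein}; the word `owner' is borrowed from the same field. Feautrier's dataflow analysis \cite{Feautrier} computes, for affine programs, the iteration that produced a given array value. Gedell and H\"ahnle \cite{GH} use a dependence analysis to turn a loop into a universally quantified update. Our proof is an application of this principle, and we claim only the resulting derivation of the theorem.

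The closest recent work is by Frohn and Giesl \cite{FG}. They handle some loops whose updates read values written in the previous iteration, which are outside our scope. For loops with monotone indexes, they show that reading a cell not yet written returns its initial content (their Theorem~16), and they describe arrays by a quantified last-write predicate (their Lemma~24). They then eliminate the quantifiers when the indexes have constant stride. Selectors need be neither monotone nor of constant stride (Example~\ref{ex:zigzag}), and our proof uses no last-write predicate and no quantifier elimination. Our final step, substituting a closed form into the guard, is standard in acceleration; see for instance \cite[Section~3]{FG}.

\medskip
Sections~\ref{sec:prelim}--\ref{sec:iterators} recall the setting of \cite{AGS}. Section~\ref{sec:main} contains the theorem with its complete proof, which relies on no external result. Section~\ref{sec:conclusion} concludes, and Appendix~\ref{app:example} works out the loop of Figure~\ref{fig:loops}(b).

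\section{Preliminaries}\label{sec:prelim}

Our language is that of Presburger arithmetic, together with free constants and free unary function symbols. A formula is \emph{valid} if it holds in the standard natural numbers under every interpretation of the free symbols. Everything below can also be read over the integers. Over the natural numbers, the subtractions in the examples are truncated. Bold letters denote tuples of terms or symbols, and underlined letters denote tuples of variables.

A quantifier-free formula $\phi(\ux,y)$ for which $\forall\ux\,\exists!y\,\phi$ is valid introduces a \emph{definable function}, with graph $\phi$. Its symbol may then be used in terms and quantifier-free formul\ae. Examples are the functions given by terms, division $x/\!/n$ by a fixed $n>0$, and definitions by cases on quantifier-free conditions, such as the array update
\[
wr(a,i,x)~:=~\lambda j.\;\ite{j=i}{x}{a(j)}.
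\]
To substitute $\lambda j.\,G(j)$ for $a$ means to replace every application $a(t)$ by $G(t)$. This introduces no quantifiers.\footnote{A free symbol in the definition of a definable function counts as occurring wherever that function is used. Substitutions act inside such definitions too, any new variables becoming extra arguments.}

\section{Programs representation}\label{sec:programs}

The program variables are $\tv=\ta,\tc,pc$. Here $\ta=a_1,\dots,a_s$ are free function symbols (the arrays), $\tc$ are free constants (the scalars), and the constant $pc$ ranges over finitely many locations. Any other free symbol, such as $N$ in Figure~\ref{fig:loops}, is a \emph{parameter} and has the same value in all states. Position $j$ of the array $a_h$ is called the \emph{cell} $(h,j)$.

A transition is a formula $\tau(\tv,\tv')$, where primes refer to the next state. A \emph{$\Sigma^0_2$-assignment} is a transition of the shape
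\begin{equation}\label{eq:sigma2}
\exists\uy\left(
\begin{aligned}
&pc=l~\wedge~\phi(\tc,\ta,\uy)~\wedge~\forall\uz\;\psi(\tc,\ta,\uy,\uz)~\wedge\\
&pc'=l'~\wedge~\ta'=\lambda j.\,G(\tc,\ta,\uy,j)~\wedge~\tc'=H(\tc,\ta,\uy)
\end{aligned}\right),
\end{equation}
with $\phi,\psi$ quantifier-free and $G,H$ tuples of definable functions. It is a \emph{ground assignment} when $\uy$ is empty and the universal conjunct is absent.

We write $\tau^n$ for the $n$-fold relational composition of $\tau$. The \emph{acceleration} of $\tau$ is $\tau^+:=\bigvee_{n\geq1}\tau^n$.

\section{Iterators}\label{sec:iterators}

An iterator is a counter update with a closed form. A selector turns the counters into an array index from which the number of iterations can be read back.

\begin{definition}\label{def:iterator}
Let $\ux=x_1,\dots,x_m$. An $m$-tuple of terms $\tu(\ux)$ is an \emph{iterator} if there are terms $\tu^*(\ux,y)$ such that $\tu^n(\ux)=\tu^*(\ux,n)$ is valid for each natural number $n$, where $\tu^n$ is the $n$-fold composite of $\tu$ and $\tu^0(\ux)=\ux$. A term $\kappa(\ux)$ is a \emph{selector} for $\tu$ if, for some term $\iota(\ux,z)$, the following is valid:\footnote{In \cite{AGS} this is written in the equivalent form $z=\kappa(\tu^*(\ux,y))\to y=\iota(\ux,z)$.}
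\begin{equation}\label{eq:selector}
\iota\bigl(\ux,\kappa(\tu^*(\ux,y))\bigr)=y.
\end{equation}
\end{definition}

As is implicit in \cite{AGS}, the terms $\tu,\tu^*,\kappa,\iota$ denote the same functions throughout a loop. They may mention parameters and scalars that the loop leaves fixed, but no other free symbols.

\begin{example}\label{ex:stride}
The term $u(x)=x+2$ is an iterator, with $u^*(x,y)=x+2y$. The term $\kappa(x)=x$ is a selector for it, with $\iota(x,z)=(z-x)/\!/2$. \qed
\end{example}

\begin{example}\label{ex:zigzag}
Let $u(x)=x+1$, and let $\kappa(x)$ be $x+1$ for even $x$ and $x-1$ for odd $x$. Since $\kappa$ is its own inverse, it is a selector, with $\iota(x,z)=\kappa(z)-x$. Starting from $x=0$, it visits the positions $1,0,3,2,\dots$ \qed
\end{example}

\section{Accelerating local ground assignments}\label{sec:main}

A term or formula is \emph{purely arithmetical} over a set of terms $V$ if it results from one without the symbols $\ta,\tc$ by substituting members of $V$ for variables. Its value thus depends on the state only through the values of those members.

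\begin{definition}\label{def:local}
A ground assignment is \emph{local} if it has the shape
\begin{equation}\label{eq:local}
\begin{aligned}
&pc=l~\wedge~\phi_L(\cc,\td,\ta)~\wedge~pc'=l~\wedge~\cc'=\tu(\cc)~\wedge~\td'=\td~\wedge\\
&\textstyle\bigwedge_{h=1}^s a_h'=wr\bigl(a_h,\kappa_h(\cc),t_h(\cc,\td,\ta)\bigr)
\end{aligned}
\end{equation}
and the following conditions hold:
\begin{itemize}
\item[(i)] the scalars $\tc$ are split into \emph{counters} $\cc$ and \emph{idle} constants $\td$;
\item[(ii)] $\tu$ is an iterator;
\item[(iii)] each $\kappa_h$ is a selector for $\tu$, with associated term $\iota_h$;
\item[(iv)] the terms $\ttb=t_1,\dots,t_s$ and the guard $\phi_L$ are purely arithmetical over $\tc$ and the terms $a_i(\kappa_i(\cc))$ and $a_i(d)$, for $1\leq i\leq s$ and $d$ in $\td$;
\item[(v)] $\kappa_i(\cc)\neq d$ is a conjunct of $\phi_L$, for $1\leq i\leq s$ and $d$ in $\td$.
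\end{itemize}
\end{definition}

We call the cells $(i,d)$ with $d$ in $\td$ \emph{idle}, and we write $j\notin\td$ for the conjunction of the disequations $j\neq d$.

\begin{example}\label{ex:local}
The loop of Figure~\ref{fig:loops}(a) is local. It has one counter $c$ and one idle constant $d$, its iterator and selector are those of Example~\ref{ex:stride}, and $t_1=a(c)+a(d)$. \qed
\end{example}

The first assertion below is \cite[Theorem~6.1]{AGS}.

\begin{theorem}\label{thm:main}
The acceleration of every local ground assignment is equivalent to a $\Sigma^0_2$-assignment. This remains true if {\rm(iv)} is required only of the terms $\ttb$, the guard being any quantifier-free formula that satisfies {\rm(v)}.
\end{theorem}

\begin{proof}
Let $\tau$ be the transition~\eqref{eq:local}. Since $pc$ and $\td$ stay fixed, we regard a state as a pair $(\cc,\ta)$. For $1\leq h\leq s$, introduce the definable functions
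\begin{align*}
B_h(\ux,\ta,j)&:=\ite{j=\kappa_h(\ux)\wedge j\notin\td}{t_h(\ux,\td,\ta)}{a_h(j)},\\
G_h(y,j)&:=\ite{0\leq\iota_h(\cc,j)<y}{B_h\bigl(\tu^*(\cc,\iota_h(\cc,j)),\ta,j\bigr)}{a_h(j)}.
\end{align*}
By (v), wherever its guard holds, $\tau$ acts as the map $(\cc,\ta)\mapsto(\tu(\cc),\lambda j.\,B(\cc,\ta,j))$. Iterate this map from an arbitrary state $(\cc^0,\ta^0)=(\cc,\ta)$, \emph{ignoring the guard}. For $k\geq0$, step $k$ leads from $(\cc^k,\ta^k)$ to $(\cc^{k+1},\ta^{k+1})$, and $\cc^k=\tu^*(\cc,k)$ by (ii).

Call $\iota_h(\cc,j)$ the \emph{owner} of the cell $(h,j)$. Step $k$ can change only the cells $(i,\kappa_i(\cc^k))$, and by~\eqref{eq:selector} their owner is $k$. Together with the test $j\notin\td$, this gives:
\begin{equation}\label{eq:owner}
\text{\emph{a cell can be changed only by its owner, and idle cells never change.}}\tag{$*$}
\end{equation}

We claim that $a^n_h(j)=G_h(n,j)$ for all $n\geq 0$. Let $k$ be the owner of $(h,j)$. If $k$ is not among $0,\dots,n-1$, then $a^n_h(j)=a_h(j)$ by~\eqref{eq:owner}, as claimed. Otherwise
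\[
a^n_h(j)~=~a^{k+1}_h(j)~=~B_h(\cc^k,\ta^k,j)~=~B_h(\cc^k,\ta,j),
\]
which is again $G_h(n,j)$. The first equality holds by~\eqref{eq:owner}, and the second is the definition of step $k$. For the third, (iv) shows that $B_h(\cc^k,\cdot\,,j)$ reads only $(h,j)$, the cells $(i,\kappa_i(\cc^k))$ and idle cells. Each of these is owned by $k$ or is idle, so by~\eqref{eq:owner} it still has its initial content when step $k$ begins.

Finally, $\tau^n$ leads from $(\cc,\ta)$ to $(\cc',\ta')$ exactly when the guard holds in states $0,\dots,n-1$ of the iteration and $(\cc',\ta')$ is state $n$. By the claim, $\tau^+$ is therefore equivalent to
\begin{equation}\label{eq:result}
\exists y\left(
\begin{aligned}
&pc=l~\wedge~y>0~\wedge~\forall z\,\bigl(0\leq z<y\to\phi_L(\tu^*(\cc,z),\td,\lambda j.\,G(z,j))\bigr)~\wedge\\
&pc'=l~\wedge~\ta'=\lambda j.\,G(y,j)~\wedge~\cc'=\tu^*(\cc,y)~\wedge~\td'=\td
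\end{aligned}\right),
\end{equation}
and this has the shape~\eqref{eq:sigma2}. Condition (iv) was never applied to $\phi_L$.
\end{proof}

Given $\tu^*$ and the $\iota_h$, formula~\eqref{eq:result} is obtained from $\tau$ by substitutions and case definitions, so the construction is effective. When the guard is local too, it reduces to the formula of \cite{AGS}. This fact is not needed for the theorem.

\begin{proposition}\label{prop:local}
If $\tau$ satisfies all of Definition~\ref{def:local}, then~\eqref{eq:result} keeps its meaning when $\lambda j.\,G(z,j)$ is replaced by $\ta$ in the guard and the test $j\notin\td$ is deleted from $B$.
\end{proposition}

\begin{proof}
In state $k$ the guard reads only idle cells and cells owned by $k$. By~\eqref{eq:owner} these have their initial contents, which justifies the replacement. After it, $B$ is used only at the counter values $\tu^*(\cc,z)$ with $0\leq z<y$, and there the guard implies $\kappa_h(\tu^*(\cc,z))\notin\td$ by (v).
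\end{proof}

Merging the two nested conditionals of $G_h$ now gives the function called $F_h$ in \cite{AGS}.

\begin{example}
In Example~\ref{ex:local}, step $k$ owns both positions $c+2k$ and $c+2k+1$. Replaying it updates the first and leaves the second alone. Omitting $pc$ and $d'=d$, the acceleration is
\[
\exists y>0\left(
\begin{aligned}
&\forall z\,(0\leq z<y\to c+2z<N\wedge c+2z\neq d)~\wedge~c'=c+2y~\wedge\\
&a'=\lambda j.\;\ite{c\leq j<c+2y\wedge j-c\text{ is even}}{a(j)+a(d)}{a(j)}
\end{aligned}\right).
\]
The example also shows why $B$ contains the test $j\notin\td$. Without it, the unguarded iteration could overwrite $a(d)$, and later steps would read the new value. \qed
\end{example}

\section{Conclusion and Future Work}\label{sec:conclusion}

The definability theorem of \cite{AGS} follows from one property of local loops: a cell can be changed only by its owner, and the owner computes the new content from initial data. Following a single cell turns this property directly into a closed form, and the guard only determines how far the iteration may go.

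The argument stops applying when a written value depends on an earlier write, since the third equality in the proof can then fail. Frohn and Giesl \cite{FG} treat some such loops by solving recurrences. It would be interesting to know how far their method extends to arbitrary selectors.

\appendix

\section{A worked out example}\label{app:example}

The loop of Figure~\ref{fig:loops}(b) has no idle constants, and we can take
\[
u(x)=\kappa(x)=x+1,\qquad u^*(x,y)=x+y,\qquad \iota(x,z)=z-x-1,\qquad t_1=a(c+1)+1.
\]
Its guard $a(c)\leq a(c+1)$ violates (iv), because it reads the cell written by the previous iteration. The second assertion of Theorem~\ref{thm:main} still applies, and $G$ simplifies to
\[
G(y,j)~=~\ite{c<j\leq c+y}{a(j)+1}{a(j)}.
\]
The guard in state $z$ is $G(z,c+z)\leq G(z,c+z+1)$. This says $a(c)\leq a(c+1)$ for $z=0$, and $a(c+z)+1\leq a(c+z+1)$ for $z>0$. Omitting $pc$, the acceleration is
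\[
\exists y>0\left(
\begin{aligned}
&a(c)\leq a(c+1)~\wedge~\forall z\,\bigl(0<z<y\to a(c+z)<a(c+z+1)\bigr)~\wedge\\
&c'=c+y~\wedge~a'=\lambda j.\,G(y,j)
\end{aligned}\right).
\]
On a constant array this allows exactly one iteration, as the program does. Evaluating the guard on the initial array would allow any number of iterations, so Proposition~\ref{prop:local} does need the guard to be local.

\end{document}
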